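# A SHORT CONVERGENCE PROOF FOR THE SMOOTH APPROXIMATION OF CONSTRAINED $H^\infty$ PROBLEMS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A constrained $H^\infty$ problem asks for feasible controller parameters which minimize the peak gain of a transfer function matrix. Fisher, Moore and Teo replace the peak by an $L_{2p}$-norm over a sufficiently wide frequency band. Their main theorem states that, as $p\to\infty$, a subsequence of the approximate solutions converges to a true solution and the optimal values converge.

We prove this by applying Fatou's lemma once, to a function whose integral is unity. The assumptions are no stronger than those used in the original proof. The feasible set is non-empty and compact. The matrix is rational, non-zero and strictly proper, has no imaginary poles, is continuous in the parameters at almost all frequencies, and is $O(1/\omega)$ uniformly in the parameters. Two slips in the printed statement are corrected: a square root is missing, and the optimal values approach their limit from below rather than from above.

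KEY WORDS  Constrained $H^\infty$ optimization  $L_p$ approximation  Pólya algorithm  Fatou's lemma

## 1. INTRODUCTION AND BACKGROUND

Many problems of multivariable control design consist in choosing a parameter vector $\mathbf x$, subject to constraints, so as to minimize

$$\phi(\mathbf x)=\max_{\omega\ge0}\sigma(\mathbf x,\omega)\tag{1}$$

where $\sigma(\mathbf x,\omega)$ is the largest singular value of a closed-loop transfer function matrix $\mathbf W(\mathbf x,s)$ at $s=\mathrm j\omega$. The maximum makes the cost non-smooth. Fisher, Moore and Teo¹ proposed minimizing instead

$$\phi_p(\mathbf x)=\left\{\int_0^c\sigma(\mathbf x,\omega)^{2p}\,\mathrm d\omega\right\}^{1/2p}\tag{2}$$

for a fixed cut-off $c$ and increasing integers $p$. The justification of their method is Theorem 2 of Reference 1, which is the subject of this paper.

The proof in Reference 1 first shows that a minimax point exists and that the frequency range can be truncated. It then combines the convergence of $L_p$-norms to the $L_\infty$-norm, their monotonicity in $p$, and Dini's theorem to obtain uniform convergence of $\phi_p$ to $\phi$. The last step needs $\phi$ to be continuous, which does not follow from the stated assumptions (see Section 4).

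Results of this type go back to Pólya's algorithm² for best uniform approximation by polynomials. When $\sigma$ is jointly continuous, one can bound the integral (2) from below on a short interval about a peak, uniformly for nearby parameters. Joint continuity, however, is not available here.

The shortest earlier argument we know which does cover the present setting is the one used for $\Gamma$-limits of power-law functionals.³⁻⁶ It has three steps. Hölder's inequality lowers the exponent $p$ to a fixed exponent $r$. Lower semicontinuity of the $L_r$-norm, here a consequence of Fatou's lemma, allows the limit $p\to\infty$. Finally $r\to\infty$, using the theorem that $L_r$-norms converge to the $L_\infty$-norm.

Our aim is to show that for this problem Fatou's lemma alone suffices. If $\mathbf x^p$ minimizes $\phi_p$, with value $m_p$, then $\{\sigma(\mathbf x^p,\omega)/m_p\}^{2p}$ has integral unity, so it cannot tend to infinity on a set of positive measure. This observation replaces all three steps. No second exponent, iterated limit, Hölder inequality or uniform convergence is needed, and the limit theorem for $L_p$-norms is neither quoted nor proved separately.

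The ingredients are familiar, and only their use to shorten this proof is claimed. That high powers detect whether a function exceeds unity underlies the textbook proof of the limit theorem for $L_p$-norms. It is also the mechanism behind Proposition 2.1 of Garroni, Nesi and Ponsiglione,³ the closest idea we know. Powers normalized to unit mass are used by Evans and Yu.⁷ References 3–6 deal with weakly convergent gradients, a harder setting to which our pointwise argument does not directly apply.

Section 2 states the problem and the assumptions, and Section 3 contains the proof. Section 4 gives two examples which explain the role of the assumptions.

## 2. THE PROBLEM AND THE ASSUMPTIONS

Let $\Xi$ be a compact subset of $\mathbb R^l$ and, for each $\mathbf x\in\Xi$, let $\mathbf W(\mathbf x,s)$ be a $q\times q$ matrix of rational functions of $s$. Let $\mathscr F$ be the set of those $\mathbf x\in\Xi$ which satisfy

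$$h_j(\mathbf x)\le0,\quad j=1,\dots,N;\qquad \psi_j(\mathbf x,\omega)\le0\ \text{ for all }\omega\ge0,\quad j=1,\dots,M$$

As in Reference 1, $\mathscr F$ is taken throughout to be non-empty and compact. Compactness is automatic when the constraint functions are continuous in $\mathbf x$. Nothing else about the constraints is used.

Problem P is to minimize $\phi$ over $\mathscr F$, and Problem $\mathrm P_p$ is to minimize $\phi_p$ over $\mathscr F$. We write

$$m=\inf_{\mathbf x\in\mathscr F}\phi(\mathbf x),\qquad m_p=\inf_{\mathbf x\in\mathscr F}\phi_p(\mathbf x),\qquad \alpha=\inf_{\mathbf x\in\Xi}\phi(\mathbf x)^2\tag{3}$$

The following conditions are assumed for each $\mathbf x\in\Xi$.

(A1) $\mathbf W(\mathbf x,\cdot)$ is strictly proper and has no purely imaginary or zero poles.

(A2) $\mathbf W(\mathbf x,\cdot)$ is not identically zero.

(A3) For almost all $\omega$, the map $\mathbf W(\cdot,\mathrm j\omega)$ is continuous at $\mathbf x$.

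By (A1), $\sigma(\mathbf x,\cdot)$ is continuous and tends to zero at infinity, so the maximum in (1) is attained. By (A2) it has only finitely many zeros, so $\phi_p(\mathbf x)>0$. One further condition serves only to guarantee that a cut-off exists.

(A4) There is a constant $B>0$ such that, for all $\mathbf x\in\Xi$, each entry of $\mathbf W(\mathbf x,\cdot)$ is a quotient of polynomials with monic denominator and with all coefficients of modulus at most $B$.

*Remarks*

(i) These conditions ask no more than Reference 1 does. Condition (A1) is the same, and (A3) weakens its standing assumption of continuous differentiability. Its assumption of distinct singular values implies (A2) when $q\ge2$. When $q=1$ and (A2) fails, we have $\alpha=0$ and its cut-off is undefined. Condition (A4) is not listed there, but is used in the proof of its Lemma 2.

(ii) In Theorem 2 of Reference 1, $\phi$ is printed as the maximum of $\sigma^2$. The square root must be taken, as it is in equation (9) of that paper. This does not change the optimal parameters.

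The only tools from integration theory⁸ are the following. *Fatou's lemma* states that $\int\liminf f_i\le\liminf\int f_i$ for non-negative measurable functions $f_i$. The *bounded convergence theorem* states that uniformly bounded measurable functions which converge almost everywhere on a finite interval may be integrated in the limit. It is not needed for Theorem 1.

## 3. CONVERGENCE OF THE APPROXIMATE PROBLEMS

### *The frequency cut-off*

We first check that the constants defining $c$ exist. The estimate (4) is Lemma 2 of Reference 1, and its proof is condensed from the one given there.

**Lemma 1**

Under (A1)–(A3) we have $\alpha>0$. If (A4) also holds, there are positive constants $\varkappa$ and $\bar c$ such that

$$\operatorname{tr}\{\mathbf W^*(\mathbf x,\mathrm j\omega)\mathbf W(\mathbf x,\mathrm j\omega)\}\le\varkappa/\omega^2\quad\text{for all }\omega>\bar c,\ \mathbf x\in\Xi\tag{4}$$

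*Proof.* If $\alpha=0$, compactness gives $\mathbf x^i\to\mathbf x$ in $\Xi$ with $\phi(\mathbf x^i)\to0$. Then $\sigma(\mathbf x,\omega)=0$ for almost all $\omega$ by (A3), contrary to (A2).

By (A1) and (A4), each entry $w$ of $\mathbf W$ satisfies

$$s\,w=\frac{a_0+a_1s^{-1}+a_2s^{-2}+\cdots}{1+b_1s^{-1}+b_2s^{-2}+\cdots}$$

with finite sums and $|a_k|,|b_k|\le B$. For $|s|\ge\bar c=2B+1$ we have $\sum_{k\ge1}B|s|^{-k}\le\frac12$, so $|s\,w|\le(B+\frac12)/\frac12=\bar c$. Thus (4) holds with $\varkappa=q^2\bar c^{\,2}$. ∎

Now take any $\varkappa$ and $\bar c$ satisfying (4), and any finite

$$c\ge\max\{\bar c,\sqrt{\varkappa/\alpha}\}\tag{5}$$

Equality in (5) is the choice (21) of Reference 1. For $\omega>c$ we have $\sigma(\mathbf x,\omega)^2\le\varkappa/\omega^2<\alpha\le\phi(\mathbf x)^2$. Hence

$$\phi(\mathbf x)=\max_{0\le\omega\le c}\sigma(\mathbf x,\omega)\quad\text{for all }\mathbf x\in\Xi\tag{6}$$

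### *The convergence theorem*

Let $\mathbf x^p\in\mathscr F$ be any point with $\phi_p(\mathbf x^p)=m_p$. Such points are presupposed in Reference 1. They exist because $\phi_p$ is lower semicontinuous, by (A3) and Fatou's lemma.

**Theorem 1**

Let $\mathscr F$ be non-empty and compact, let (A1)–(A3) and (4) hold, and let $c$ satisfy (5). Then every subsequence of the positive integers has a further subsequence $\{p(i)\}$ such that

(i) $\mathbf x^{p(i)}\to\mathbf x^*$ for some $\mathbf x^*\in\mathscr F$

(ii) $\mathbf x^*$ solves Problem P

(iii) $m_{p(i)}\to m$.

In particular, $m_p\to m$ and every limit point of $\{\mathbf x^p\}$ is optimal.

*Proof.* For every $\mathbf y\in\mathscr F$ we have $m_p\le\phi_p(\mathbf y)\le c^{1/2p}\phi(\mathbf y)$, so $\limsup m_p\le m$. By compactness we may therefore pass to a further subsequence along which $\mathbf x^p\to\mathbf x^*\in\mathscr F$ and $m_p\to\mu\le m$. Since $m_p=\phi_p(\mathbf x^p)>0$,

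$$\int_0^c\left\{\frac{\sigma(\mathbf x^p,\omega)}{m_p}\right\}^{2p}\mathrm d\omega=1\tag{7}$$

Suppose that $\sigma(\mathbf x^*,\cdot)>\mu$ at some point of $[0,c]$, and hence on an interval. By (A3), at almost every point of this interval the ratio in (7) is eventually larger than some constant exceeding unity, so the integrand tends to infinity. This contradicts Fatou's lemma. Thus $\sigma(\mathbf x^*,\cdot)\le\mu$ on $[0,c]$, and (6) gives

$$m\le\phi(\mathbf x^*)\le\mu\le m$$

Equality holds throughout, which proves (ii) and (iii). ∎

### *The direction of convergence*

Conclusion (iii) is printed in Reference 1 as $m_{p(i)}\downarrow m$, although the proof there works with approximation from below. The next result, which plays no part in the proof of convergence, shows that the arrow must be reversed.

**Theorem 2**

Under the assumptions of Theorem 1, $m_p<m$ for all sufficiently large $p$. Hence the subsequence in Theorem 1 can be chosen so that $m_{p(i)}\uparrow m$ strictly, and no subsequence decreases to $m$.

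*Proof.* Let $\mathbf x^*$ solve Problem P, and note that $m\ge\sqrt\alpha>0$. We have $\sigma(\mathbf x^*,\omega)\le m$, with equality only at zeros of

$$\det\{m^2\mathbf I-\mathbf W^*(\mathbf x^*,\mathrm j\omega)\mathbf W(\mathbf x^*,\mathrm j\omega)\}$$

This is a rational function of the real variable $\omega$ which tends to $m^{2q}\ne0$ at infinity, so it has finitely many zeros. By bounded convergence,

$$(m_p/m)^{2p}\le\int_0^c\{\sigma(\mathbf x^*,\omega)/m\}^{2p}\,\mathrm d\omega\to0$$

Thus $m_p<m$ for large $p$. Finally, a sequence which tends to $m$ from strictly below has a strictly increasing subsequence. ∎

## 4. TWO EXAMPLES

In both examples $\Xi=\mathscr F=[0,1]$ and common factors are cancelled at $x=0$. Each matrix satisfies (A1) and is smooth in $x$ at all but finitely many frequencies. Its two singular values have rational squares and differ at $\omega=0$, so they are distinct almost everywhere. Both examples therefore meet the three assumptions listed in Reference 1.

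### *Example 1: convergence of the costs need not be uniform*

Let

$$\mathbf W(x,s)=\operatorname{diag}\left\{\frac{s^2+1}{(s^2+xs+1)(s+1)},\ \frac{2xs}{s^2+xs+4}\right\}$$

Condition (A4) holds, so Theorems 1 and 2 apply. The first entry has peak gain $1$. The second vanishes for $x=0$ and has peak gain $2$ for $x>0$. Thus $\phi(0)=1$, while $\phi(x)=2$ for $x>0$. Each $\phi_p$ is continuous by bounded convergence, so $\phi_p$ cannot converge uniformly to $\phi$, and the argument through Dini's theorem is unavailable.

Moreover, $\sigma(x,1)\to0$ as $x\downarrow0$, whereas $\sigma(0,1)=1/\sqrt2$. Hence $\sigma$ is not even jointly lower semicontinuous.

### *Example 2: the uniform decay cannot simply be omitted*

Let

$$\mathbf W(x,s)=\operatorname{diag}\left\{\frac{2-x}{s+1},\ \frac{6xs}{(xs+1)^2}\right\}$$

For $x>0$ the second entry has peak gain $3$, at $\omega=1/x$, so (4) and (A4) fail. We have $\phi(0)=2$ and $\phi(x)=3$ for $x>0$, whence $m=2$.

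Given any finite $c>0$, put $y=\min\{1,1/(6c)\}$. On $[0,c]$ the second entry of $\mathbf W(y,\mathrm j\omega)$ has modulus at most $6yc\le1$, so $\sigma(y,\omega)\le2-y$ there. Consequently $\limsup m_p\le2-y<m$. Thus no finite cut-off gives the correct limit, and some condition beyond those listed in Reference 1 is needed for a cut-off to exist.

## 5. CONCLUSIONS

For a non-empty compact feasible set, under (A1)–(A4) and with a cut-off satisfying (5), the convergence theorem of Fisher, Moore and Teo follows from the identity (7) and Fatou's lemma. The same step shows that Problem P has a solution, that every limit point of the approximate solutions is optimal, and that the whole sequence of optimal values converges. These values eventually lie strictly below their limit. The differentiability of $\phi_p$ and the smoothing of the functional constraints, which are separate matters in Reference 1, have not been considered here.
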